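# The Price of Avoiding Hessians under Vanishing Directional Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Tupitsa (2025) replaces cubic Newton steps by scaled gradient steps on convex functions with a $2H$-Lipschitz Hessian and curvature at most $\sqrt{C\|\nabla f\|}$ along the gradient. We determine how far deterministic methods can take this idea in high dimension. Let $R$ bound the initial distance to a minimizer, and let $H\le C$ and $\varepsilon\le H^4R^3/C^3$. Every such method based on values, gradients and Hessian–vector products needs $\Omega\big((\sqrt{CH}R^3/\varepsilon)^{2/7}\big)$ calls to reach accuracy $\varepsilon$. A first-order method that knows the constants matches this bound up to a factor $\log^6(2C/H)$. Up to that factor, avoiding Hessians therefore multiplies the number of calls by $(C/H)^{1/7}$. For $H\ge C$ it costs only a constant factor.

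If the directional curvature is instead $O(\|\nabla f\|^\nu)$ with $1/3<\nu<1/2$, the optimal Hessian-free rate is $k^{-(2+3\nu)}$, up to logarithms. This rate is impossible without a Lipschitz Hessian.

## 1 Introduction

We study how many oracle calls are needed to minimize a convex function $f:\mathbb R^d\to\mathbb R$ whose Hessian is $2H$-Lipschitz but is never formed.

### 1.1 Motivation

The CaCuTe technique (Tupitsa, 2025) singles out functions with *vanishing directional curvature*:
$$
\langle\nabla^2f(x)\nabla f(x),\nabla f(x)\rangle\le\sqrt{C\|\nabla f(x)\|}\,\|\nabla f(x)\|^2 .\tag{1}
$$
For them, a scaled gradient step has the $O(k^{-2})$ rate of cubic regularized Newton (CRN), with $H$ replaced by $\max\{C,H\}$. The accelerated method AccCaCuN has rate $O(k^{-3})$ and computes a Hessian whenever its gradient step fails a test.

The ratio $C/H$ acts as a condition number. For example, $\frac13\|Ax-b\|^3$ with invertible $A$ admits $H=\|A\|^3$ and $C/H=4\|A\|\|A^{-1}\|$. Replacing $H$ by $\max\{C,H\}$ can thus be expensive.

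> ***What is the least that any method must pay for avoiding Hessians under (1)?***

Tupitsa also asks how first-order methods can use Hessian smoothness. On the usual smooth convex class it cannot improve their worst case, because quadratics are already hardest. Condition (1) excludes these quadratics.

> ***When the curvature vanishes with the gradient, does a smoother Hessian make first-order methods provably faster?***

### 1.2 Related works

**Rescaled gradient steps.** Besides Tupitsa (2025), the closest work is Wilson et al. (2019). Their strong smoothness of order three is (1) together with a bounded third derivative. Using a line search, they obtain $O(\max\{C,H\}R^3/k^{7/2})$ after rescaling the objective. So the exponent $7/2$ is already known to be attainable with gradients. Tupitsa (2026) proves that $k^{-2}$ is optimal for linear-span methods with Hessian–vector products (HVPs) when (1) is not assumed.

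**Second-order methods.** With Hessians, the optimal error is of order $HR^3/k^{7/2}$ (Monteiro and Svaiter, 2013; Arjevani et al., 2019; Kovalev and Gasnikov, 2022; Carmon et al., 2022). Our outer loop is a restarted form of the damped scheme of Carmon et al., applied to inexact cubic proximal steps (Nesterov, 2021). Our inner loop increases the regularization geometrically, as in Allen-Zhu (2018).

**Lower bounds.** We use the resisting oracle of Nemirovski and Yudin (1983) and the quadratic chain of Nesterov (2018). Smoothed maxima appear in Guzmán and Nemirovski (2015), Agarwal and Hazan (2018) and Garg et al. (2021). Dimension-free smoothing with a compactly supported product kernel is used by Loginov et al. (2026).

**Generalized smoothness.** Li et al. (2023) bound the Hessian by a function of the gradient norm. Rudomanov et al. (2026) and Lobanov (2026) give lower bounds for $(L_0,L_1)$-smooth and $(H_0,H_1)$-smooth functions. These classes do not involve a Hessian–Lipschitz constant.

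### 1.3 Our Contribution

All results concern deterministic methods that know the problem constants, in unrestricted dimension.

- **A lower bound with constant $\sqrt{CH}$.** For $H\le C$ and $\varepsilon\le H^4R^3/C^3$, Hessian-free methods need $\Omega((\sqrt{CH}R^3/\varepsilon)^{2/7})$ calls. The hard function forces a method to traverse many chains of length about $C/H$, one after another.

- **A method that matches it up to $\log^6(2C/H)$.** In the same range, this improves $\max\{C,H\}$ to $\sqrt{CH}$ using only values and gradients. The main tool is that convexity transports low curvature from one point to contracted level sets.

- **No price when $H\ge C$.** The complexity is then $\Theta(1+(CR^3/\varepsilon)^{2/7})$, with or without Hessians.

- **Hessian smoothness changes the exponent.** For directional curvature $O(\|\nabla f\|^\nu)$ with $1/3<\nu<1/2$, the optimal rates as $k\to\infty$ are as follows.

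| Setting | Optimal rate | At $\nu=2/5$ |
|---|---|---|
| No Lipschitz Hessian | $k^{-(4-\nu)/(2-2\nu)}$ | $k^{-3}$ |
| Lipschitz Hessian, gradients and HVPs | $k^{-(2+3\nu)}$, up to logarithms | $k^{-16/5}$ |
| Lipschitz Hessian, full Hessians | $k^{-7/2}$ | $k^{-7/2}$ |

## 2 Notation and Main Assumptions

Norms are Euclidean or induced. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

**Assumption 2.1 (Lipschitz Hessian).** For all $x,y$, $\|\nabla^2f(x)-\nabla^2f(y)\|\le2H\|x-y\|$.

The second-order Taylor expansion of $f$ then has error at most $\frac H3\|x-y\|^3$, and its gradient has error at most $H\|x-y\|^2$ (Nesterov and Polyak, 2006, Lemma 1). We write $H=\infty$ when the assumption is dropped.

**Assumption 2.2 (Convexity).** The function $f$ is convex and twice continuously differentiable. It has a minimizer $x^\star$ within distance $R$ of the starting point $x^0$. We put $f_\star=f(x^\star)$.

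**Assumption 2.3 (Directional curvature).** For some $K>0$ and $0<\nu\le1/2$, and for all $x$,
$$
\langle\nabla^2f(x)\nabla f(x),\nabla f(x)\rangle\le K\|\nabla f(x)\|^{2+\nu}.
$$

Condition (1) is the case $\nu=1/2$, $K=\sqrt C$.

A *Hessian-free call* at $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. A *second-order call* returns the whole Hessian as well. Queries may be arbitrary functions of the earlier answers, and the output counts as one call.

Let $Q_1$ be the least number of Hessian-free calls with which a deterministic method guarantees $f(x)-f_\star\le\varepsilon$ under Assumptions 2.1–2.3, in every dimension. Define $Q_2$ in the same way for second-order calls.

## 3 Descent Analysis

We prove the upper bounds under the condition
$$
\langle\nabla^2f(x)\nabla f(x),\nabla f(x)\rangle\le\ell(\|\nabla f(x)\|)\|\nabla f(x)\|^2,\qquad\ell(s)=L+\sqrt{Cs},\tag{2}
$$
where $L\ge0$ and $C>0$. Assumption 2.3 implies (2) whenever $K=L^{1-2\nu}C^\nu$, because $Ks^\nu$ is then a weighted geometric mean of $L$ and $\sqrt{Cs}$.

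**Lemma 3.1.** *Let Assumption 2.2 and (2) hold, and let $u=\nabla f(y)$.*

*(i) If $u\ne0$, the point $y^+=y-10^{-4}u/\ell(\|u\|)$ satisfies $f(y^+)\le f(y)-\|u\|^2/(2\cdot10^4\ell(\|u\|))$.*

*(ii) If Assumption 2.1 holds with $H\le C$, then $\|\nabla^2f(y)\|\le10^4\ell(\|u\|)$.*

As in AccCaCuN, different steps will feed the same accelerated scheme. For $A\ge0$ and $B>0$, call $(y^+,u)$ an *$(A,B)$-step at $y$* if
$$
f(z)\ge f(y^+)+\langle u,z-y\rangle+\frac{\|u\|^2}{A+\sqrt{B\|u\|}}\qquad\text{for all }z.\tag{3}
$$
If $u=0$, the last term is read as zero. Then $y^+$ is optimal and we stop.

**Lemma 3.2.** *Under Assumption 2.2, accuracy $\varepsilon$ is reached with $O\big(1+\sqrt{AR^2/\varepsilon}+(BR^3/\varepsilon)^{2/7}\big)$ such steps and function values.*

*Case I (gradient step).* By convexity, Lemma 3.1(i) gives a step with $A=2\cdot10^4L$ and $B=4\cdot10^8C$. It does not need a Lipschitz Hessian.

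*Case II (proximal step).* Let $\mu\ge0$ and $M>0$. Put $s=y^+-y$, $\omega=\mu+M\|s\|$ and $u=\nabla f(y^+)$, and suppose that
$$
\|u+\omega s\|\le\tfrac12\omega\|s\|.\tag{4}
$$
If $u\neq0$, squaring gives $-\langle u,s\rangle\ge\|u\|^2/(2\omega)$. Also $\|u\|\ge M\|s\|^2/2$, so $2\omega\le2\mu+\sqrt{8M\|u\|}$. By convexity at $y^+$, this is a $(2\mu,8M)$-step.

The CRN step $\nabla f(y)+\nabla^2f(y)s+2H\|s\|s=0$ satisfies (4) with $\mu=0$ and $M=2H$.

## 4 Lower Bound

Fix integers $N,m\ge1$. For $u\in\mathbb R^m$ let
$$
\rho(u)=-u_1+\Big(1+m\sum_{i<m}(u_i-u_{i+1})^2\Big)^{1/2}.
$$
This convex function satisfies
$$
\rho(0)=1,\qquad\rho(u+t\mathbf 1)=\rho(u)-t,\qquad\rho(u)>0\ \text{ if }u_m=0.\tag{5}
$$
The last property follows from the Cauchy–Schwarz inequality. Thus $\rho$ is unbounded below, but it drops by less than one until its last coordinate is found.

Let $Z_1,\dots,Z_N$ be independent with density $\phi(t)=630t^4(1-t)^4$ on $[0,1]$, and put
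$$
S(z)=\mathbb E\max\{0,z_1+Z_1,\dots,z_N+Z_N\}.
$$
For $y=(y^1,\dots,y^N)\in\mathbb R^{Nm}$, define
$$
h(y)=S(z(y)),\qquad z_j(y)=\rho(y^j)+4N-3j .
$$
The offsets hide block $j+1$ until block $j$ has been traversed. Let $V_i$ be the span of the first $i$ coordinates.

**Lemma 4.1.** *The function $h$ is convex, nonnegative and three times continuously differentiable. Moreover:*

*(i) $h(4N\mathbf 1)=0$, and $h>N$ on $V_{Nm-1}$.*

*(ii) If $y,v\in V_i$ and $i<Nm$, then $\nabla h(y)$ and $\nabla^2h(y)v$ lie in $V_{i+1}$. For $m=1$ this holds for every $v$.*

*(iii) $\|\nabla^3h\|\lesssim m^{3/2}$, and $\|\nabla^2h\|\lesssim m(\sqrt m\|\nabla h\|)^\nu$ for every $0<\nu\le1/2$.*

Rescaling $h$ leads to the constants
$$
\mathsf H(N,m)=\frac{\varepsilon N^{7/2}m^3}{R^3},\qquad\mathsf K(N,m)=\frac{\varepsilon^{1-\nu}N^{2-\nu/2}m^2}{R^{2-\nu}}.
$$

**Theorem 4.2.** *Let real numbers $N,m\ge1$ satisfy $\mathsf H(N,m)\le H$ and $\mathsf K(N,m)\le K$. Then $Q_1\gtrsim Nm$. If $m=1$, then also $Q_2\gtrsim N$.*

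## 5 First-Order Method

**Idea.** Let $m=C/H\ge1$. We compute a proximal step with the small constant $M=H/m^3$, using about $m$ gradients. The curvature can grow considerably over so long a step. To control it, we use a point with a small gradient, and hence a small Hessian, as an anchor.

**Lemma 5.1 (Transport of low curvature).** *Let $F$ be convex with a $2H$-Lipschitz Hessian. Let $0<\theta\le1$, $x'=(1-\theta)x+\theta z$ and $\delta=(1-\theta)F(x)+\theta F(z)-F(x')$. Then*
$$
\|\nabla^2F(x')\|\le\frac{\|\nabla^2F(z)\|}\theta+4\Big(\frac{H^2\delta}{\theta^4}\Big)^{1/3}.
$$

The curvature at $x'$ is thus controlled by the value of $F$ at a point farther from the anchor $z$. We average $O(\log m)$ contracted copies of the objective with geometric weights, so that the value of each copy controls the curvature of the next. The average is smooth on its own level set, and an accelerated gradient method applies to it. This leads to the following result, which needs no directional assumption.

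**Lemma 5.2 (Halving the gradient).** *Let $F$ be convex, and let $m\ge2$ and $\sigma,r>0$. Suppose that $z$ is within distance $r$ of a minimizer of $F$, that*
$$
\|\nabla F(z)\|\le\sigma,\qquad\|\nabla^2F(z)\|\le m^2\sigma/r,
$$
*and that $\nabla^2F$ is $(2m^3\sigma/r^2)$-Lipschitz. Then $O(m\log^5m)$ values and gradients suffice to find $z'$ with $\|\nabla F(z')\|\le\sigma/2$.*

**Theorem 5.3.** *Let Assumptions 2.1 and 2.2 and condition (2) hold, with $m=C/H\ge1$. Then accuracy $\varepsilon$ is reached with*
$$
O\bigg(\Big(m+\sqrt{LR^2/\varepsilon}+\big(\sqrt{CH}R^3/\varepsilon\big)^{2/7}\Big)\log^6(2m)\bigg)
$$
*values and gradients of $f$.*

## 6 Optimal Complexity

Put $T=HR^3/\varepsilon$ and
$$
n_H=T^{2/7},\qquad n_K=\Big(\frac{KR^{2-\nu}}{\varepsilon^{1-\nu}}\Big)^{\frac2{4-\nu}},\qquad n_\star=\Big(\frac{KH^\nu R^{2+2\nu}}\varepsilon\Big)^{\frac1{2+3\nu}}.
$$
Since $n_\star^{2+3\nu}=n_K^{2-\nu/2}n_H^{7\nu/2}$, the number $n_\star$ lies between $n_H$ and $n_K$.

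**Theorem 6.1.** *Under Assumptions 2.1–2.3:*

*(i) $Q_2\asymp1+\min\{n_K,n_H\}$.*

*(ii) If $n_K\le n_H$, in particular if $H=\infty$, then $Q_1\asymp1+n_K$.*

*(iii) If $n_H\le n_\star\le T^{1/3}$, then $n_\star\lesssim Q_1\lesssim n_\star\log^6(2n_\star/n_H)$.*

*Proof.* For any $N,m>0$, the choice
$$
L=\varepsilon N^2m^2/R^2,\qquad C=m\,\mathsf H(N,m)\tag{6}
$$
gives $L^{1-2\nu}C^\nu=\mathsf K(N,m)$.

We have $\mathsf K(n_K,1)=K$ and $\mathsf H(n_H,1)=H$. Theorem 4.2 with $m=1$ and $N=\min\{n_K,n_H\}$ gives the lower bounds in (i) and (ii); they are trivial if $N<1$. Lemma 3.2 with Case I, and with $(N,m)=(n_K,1)$ in (6), gives $Q_2\le Q_1\lesssim1+n_K$. Lemma 3.2 with the CRN step gives $Q_2\lesssim1+n_H$.

For (iii), put $N=(T/n_\star^3)^2\ge1$ and $m=(n_\star/n_H)^7\ge1$. Then $Nm=n_\star$, $\mathsf H(N,m)=H$ and $\mathsf K(N,m)=K$. Theorem 4.2 gives the lower bound. With (6), condition (2) holds and $C/H=m$. The three terms in Theorem 5.3 equal $m$, $n_\star$ and $n_\star$, and $m\le n_\star$. ∎

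**Corollary 6.2 (Vanishing directional curvature).** *Let Assumptions 2.1 and 2.2 and condition (1) hold. If $H\ge C$, then $Q_1\asymp Q_2\asymp1+(CR^3/\varepsilon)^{2/7}$. If $H\le C$ and $\varepsilon\le H^4R^3/C^3$, then $Q_2\asymp(HR^3/\varepsilon)^{2/7}$ and*
$$
(C/H)^{1/7}\lesssim Q_1/Q_2\lesssim(C/H)^{1/7}\log^6(2C/H).
$$

Indeed, here $n_\star/n_H=(C/H)^{1/7}$, and $n_\star\le T^{1/3}$ is equivalent to $T\ge(C/H)^3$.

For fixed $K,H,R$ and $1/3<\nu<1/2$, we have $2/7<1/(2+3\nu)<1/3$. Hence (iii) applies for all small $\varepsilon$, and Theorem 6.1 gives the table in Section 1.3.

**Remark 6.3.** We do not determine $Q_1$ when $n_\star>T^{1/3}\ge1$. This range includes small $\varepsilon$ for $\nu<1/3$. We also leave open whether the logarithm is necessary and whether randomization helps.

## A Auxiliary results

**Lemma A.1.** *Let $\varphi$ be twice continuously differentiable and $\alpha$-strongly convex, and let $E>0$. Suppose that $\varphi(x_0)-\min\varphi\le E$ and that $\|\nabla^2\varphi\|\le\Lambda$ on $\mathcal S=\{\varphi\le\min\varphi+3E\}$. Then $k$ gradients give a point with gap at most $2E(1-\sqrt{\alpha/\Lambda})^k$.*

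*Proof.* Assume $\min\varphi=0$ and put $q=\sqrt{\alpha/\Lambda}$. Run Nesterov's method with $x_{-1}=x_0$:
$$
y_k=x_k+\tfrac{1-q}{1+q}(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\nabla\varphi(y_k)/\Lambda .
$$
The estimate-sequence analysis (Nesterov, 2018, Section 2.2.1) derives the stated bound from strong convexity and the inequalities
$$
\varphi(x_{k+1})\le\varphi(y_k)-\|\nabla\varphi(y_k)\|^2/(2\Lambda).\tag{7}
$$
A gradient step of size $1/\Lambda$ from any point of $\mathcal S$ stays in $\mathcal S$, because $\varphi$ decreases along the step while it is there. So such a step satisfies (7), and $\|\nabla\varphi\|^2\le2\Lambda\varphi$ on $\mathcal S$. It remains to show that $y_k\in\mathcal S$.

Let $W_k=\varphi(x_k)+\frac\Lambda2\|x_k-x_{k-1}\|^2$ and suppose $W_k\le E$, as holds for $k=0$. Every $\xi\in[x_k,y_k]\cap\mathcal S$ satisfies
$$
\varphi(\xi)\le\Big(\sqrt{\varphi(x_k)}+\sqrt{\Lambda/2}\,\|\xi-x_k\|\Big)^2\le2E .
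$$
The segment therefore never reaches the level $3E$, and $y_k\in\mathcal S$. By (7) and convexity, $W_{k+1}\le\varphi(x_k)+\frac\Lambda2\|y_k-x_k\|^2\le W_k$. ∎

**Lemma A.2.** *The function $S$ is convex and three times continuously differentiable. Its gradient $p$ is coordinatewise nonnegative, $\|p\|\le1$, $\|\nabla^3S\|\lesssim1$ and $\|\nabla^2S\|\lesssim\|p\|^{1/2}$.*

*Proof.* The maximum defining $S$ is convex, coordinatewise nondecreasing and $1$-Lipschitz. It is averaged against a compactly supported product density $\Pi$ with three continuous derivatives. This gives all claims except the last two.

Put $\xi_j=(\phi'/\phi)(Z_j)$ and $\zeta_j=(\phi''/\phi)(Z_j)$. The $\xi_j$ are independent and centered, and $\mathbb E\xi_1^2$ and $\mathbb E|\zeta_1|$ are finite. For a unit vector $v$, place one derivative on the maximum and two on $\Pi$:
$$
|\partial_v^3S|\le\int|\partial_v^2\Pi|=\mathbb E\Big|\Big(\sum_jv_j\xi_j\Big)^2+\sum_jv_j^2(\zeta_j-\xi_j^2)\Big|\le2\mathbb E\xi_1^2+\mathbb E|\zeta_1|=:c .
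$$
Polarization gives $\|\nabla^3S\|\lesssim1$.

The Hessian bound follows the argument of Glaeser (1963). For a unit vector $v\ge0$ and every $\tau>0$,
$$
0\le\partial_vS(z-\tau v)\le\|p\|-\tau\,\partial_v^2S(z)+c\tau^2/2 .
$$
Hence $\partial_v^2S\le\sqrt{2c\|p\|}$. For a general $v$, split it into positive and negative parts and use $\nabla^2S\succeq0$. This loses a factor of two. ∎

## B Missing Proofs for the Descent Analysis

**Proof of Lemma 3.1.** Let $p=\nabla f(x)$ and $q=\nabla f(z)$, with $\|q\|\le\|p\|$. We claim that
$$
\|p-q\|^3\le64\,\ell(\|p\|)\|p\|^2\|x-z\|.\tag{8}
$$
The left side of (2) is the infinity Laplacian, for which the Hölder exponent $1/3$ is familiar (see Araújo et al., 2012).

Assume $p\ne q$. Put $\Lambda=\ell(\|p\|)$, $w=(p+q)/2$ and $\delta=\frac12\|p-q\|\|x-z\|$. The parallelogram law gives $\|w\|^2\le\|p\|^2-\|p-q\|^2/4$, so
$$
\|p\|-\|w\|\ge\|p-q\|^2/(8\|p\|).
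$$
Averaging the tangent planes at $x$ and $z$ shows that $f-\langle w,\cdot\rangle$ is nowhere more than $\delta$ below its value at $x$.

Follow the gradient flow of $f$ from $x$, and let $\gamma(t)$ be the gradient norm along it. By convexity $\gamma$ is nonincreasing, so the flow exists for all time. By (2), $\gamma(t)\ge s(t):=\|p\|e^{-\Lambda t}$. While $s\ge\|w\|$, the function $f-\langle w,\cdot\rangle$ decreases at rate at least $\gamma(\gamma-\|w\|)\ge s(s-\|w\|)$. Integration gives $\delta\ge(\|p\|-\|w\|)^2/(2\Lambda)$, and (8) follows.

Now let $u\ne0$, and write $\ell=\ell(\|u\|)$ and $r=10^{-4}\|u\|/\ell$. If $\|\nabla f(x)-u\|=\|u\|/2$ at some $x$ with $\|x-y\|\le r$, then (8) gives $\|u\|^3/8\le512\,\ell\|u\|^2r$, which is false. By continuity, $\|\nabla f-u\|\le\|u\|/2$ on this ball. Integrating along $-u$ proves (i).

For (ii), Taylor's bound gives $r\|\nabla^2f(y)\|\le\|u\|/2+Hr^2$, and $Hr\le C\|u\|/\ell\le\ell$. If $u=0$, take $z=y$ in (8) and let $x\to y$ to get $\|\nabla^2f(y)\|\le64\ell(0)$. ∎

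**Proof of Lemma 3.2.** We first turn a point $x_0$ with gap at most $2\delta$ into one with gap at most $\delta$. Put
$$
n=\big\lceil\sqrt{AR^2/\delta}+(2BR^3/\delta)^{2/7}\big\rceil,\qquad\bar\lambda=2\delta n^2/R^2\ge2A .
$$
Let $v_0$ be the original starting point. At iteration $j$, take a step $(y_j^+,u_j)$ at $y_j=(1-\frac1n)x_j+\frac1nv_j$. With $\lambda_j=A+\sqrt{B\|u_j\|}$ and $\theta_j=\min\{1,\bar\lambda/\lambda_j\}$, set
$$
x_{j+1}=(1-\theta_j)x_j+\theta_jy_j^+,\qquad v_{j+1}=v_j-\theta_jnu_j/\bar\lambda .
$$
Let $e_j=f(x_j)-f_\star$ and $\Phi_j=e_j+\delta\|v_j-x^\star\|^2/R^2$, so that $\Phi_0\le3\delta$. Averaging (3) at $x_j$ and $x^\star$ gives
$$
f(y_j^+)-f_\star\le(1-\tfrac1n)e_j+\tfrac1n\langle u_j,v_j-x^\star\rangle-\|u_j\|^2/\lambda_j .
$$
Apply convexity to $x_{j+1}$, expand $\|v_{j+1}-x^\star\|^2$, and use $\theta_j/\bar\lambda\le1/\lambda_j$. The inner products cancel, leaving
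$$
\Phi_j-\Phi_{j+1}\ge\frac{\theta_je_j}n+\frac{\theta_j\|u_j\|^2}{2\lambda_j}.
$$
If $\theta_j=1$ and $e_j>\delta$, the first term exceeds $\delta/n$. If $\theta_j<1$, then $\lambda_j>\bar\lambda\ge2A$, so $\|u_j\|/\lambda_j>\bar\lambda/(4B)$. The second term then exceeds $\bar\lambda^3/(32B^2)\ge\delta/n$. Since $\Phi_{3n}\ge0$, the best of $x_0,\dots,x_{3n-1}$ has gap at most $\delta$.

To initialize, take one step at the starting point. By (3), its gap is at most $R\|u\|-\|u\|^2/(A+\sqrt{B\|u\|})$. Since the gap is nonnegative, $\|u\|\le2AR+4BR^2$. So the gap is at most $\Delta=2AR^2+4BR^3$. Apply the stages with $\delta=\Delta/2,\Delta/4,\dots$ until the gap bound is at most $\varepsilon$. Their lengths grow geometrically, up to constants, and sum to the stated bound. ∎

## C Missing Proofs for the Lower Bound

**Proof of Lemma 4.1.** The function $h$ is convex because $\rho$ is convex and $S$ is convex and nondecreasing. Nonnegativity and smoothness are inherited from $S$ and $\rho$.

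(i) At $4N\mathbf 1$ we have $z_j=1-3j\le-2$, so $h=0$. On $V_{Nm-1}$, (5) gives $h\ge z_N>N$.

(ii) Let coordinate $i+1$ belong to block $j$. The last coordinate of $y^j$ is zero, so $z_j>4N-3j$. For $l>j$ we have $y^l=0$, and hence $z_l+Z_l\le4N-3j-1$. Thus, near $y$, the function $h$ does not depend on any block after $j$. This proves the claim for $m=1$.

In general, $\nabla\rho(u)$ is minus the first basis vector plus a multiple of a fixed tridiagonal matrix applied to $u$. Therefore $\nabla h(V_i)\subseteq V_{i+1}$. Differentiating along $v\in V_i$ gives the claim for HVPs.

(iii) The first three derivatives of $w\mapsto(1+\|w\|^2)^{1/2}$ are bounded by absolute constants, and the difference operator has norm at most $2$. Hence $\|\nabla^i\rho\|\lesssim m^{i/2}$ for $i=1,2,3$.

For a unit vector $v=(v^1,\dots,v^N)$, put $a_i=\partial_v^iz(y)\in\mathbb R^N$. Its $j$th entry is $O(m^{i/2}\|v^j\|^i)$, so $\|a_i\|\lesssim m^{i/2}$. With $p=\nabla S(z(y))$, Lemma A.2 gives
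$$
\partial_v^2h=\nabla^2S[a_1,a_1]+\langle p,a_2\rangle\lesssim m\|p\|^{1/2}\le m\|p\|^\nu,
$$
$$
|\partial_v^3h|=\big|\nabla^3S[a_1,a_1,a_1]+3\nabla^2S[a_1,a_2]+\langle p,a_3\rangle\big|\lesssim m^{3/2}.
$$
Finally, (5) implies $\langle\nabla\rho,\mathbf 1\rangle=-1$, so $\|\nabla\rho\|\ge m^{-1/2}$. Thus $\|\nabla h\|^2=\sum_jp_j^2\|\nabla\rho(y^j)\|^2\ge\|p\|^2/m$. ∎

**Proof of Theorem 4.2.** First let $N,m$ be integers, put $n=Nm$, and take $x^0=0$. For $U\in\mathbb R^{3n\times n}$ with orthonormal columns $u_1,\dots,u_n$, define
$$
f_U(x)=\frac\varepsilon N\,h\Big(\frac{4N^{3/2}m^{1/2}}R\,U^\top x\Big).
$$
By Lemma 4.1, $f_U$ attains its minimum $0$ at a point of norm $R$. For an absolute constant $c_0>1$, its Hessian is $2c_0\mathsf H(N,m)$-Lipschitz and
$$
\|\nabla^2f_U\|\le c_0\mathsf K(N,m)\|\nabla f_U\|^\nu .
$$

Fix a deterministic method with at most $n$ calls, including its output. When it makes its $i$th query $(x_i,v_i)$, choose $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to $x_1,v_1,\dots,x_i,v_i$. These are fewer than $3n$ conditions. If the method stops early, pad its run with zero queries.

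For the resulting matrix, $U^\top x_i$ and $U^\top v_i$ lie in $V_{i-1}$. By Lemma 4.1(ii), the $i$th answer depends only on $u_1,\dots,u_i$. So the construction is well defined, and all answers are those of the single function $f_U$. For $m=1$ the same holds for second-order calls. The output $x$ has $U^\top x\in V_{n-1}$, so $f_U(x)>\varepsilon$.

Now let $N,m$ be real. If both are below $c_0$, the claim is trivial. Otherwise, divide one that is at least $c_0$ by $c_0$, and round both down. This divides $\mathsf H$ and $\mathsf K$ by at least $c_0$, so the corresponding $f_U$ satisfies Assumptions 2.1–2.3. The product of the two integers is at least $Nm/(4c_0)$. ∎

## D Missing Proofs for the First-Order Method

**Proof of Lemma 5.1.** Let $v$ be a top eigenvector of $\nabla^2F(x')$, of length $r$. By convexity,
$$
F(x'\pm v)\le(1-\theta)F(x)+\theta F(z\pm v/\theta).
$$
Add the two inequalities, and expand the left side at $x'$ and the right side at $z$. The linear terms cancel, and
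$$
r^2\|\nabla^2F(x')\|\le2\delta+\frac{r^2\|\nabla^2F(z)\|}\theta+\frac{4Hr^3}{3\theta^2}.
$$
Take $r^3=\delta\theta^2/H$, or let $r\to0$ if $\delta=0$. ∎

For Lemma 5.2, replace $F$ by $F(z+r\,\cdot)/(\sigma r)$. We may then assume that $F$ has a minimizer in the unit ball and that
$$
\|\nabla F(0)\|\le1,\qquad\|\nabla^2F(0)\|\le m^2,\qquad\nabla^2F\text{ is }2m^3\text{-Lipschitz}.\tag{9}
$$
Put $J=\lceil\log_2m\rceil$. The origin is the anchor throughout.

**Lemma D.1.** *Let $F$ be convex and satisfy (9), and let $0<t\le8$ and $0<\eta\le1$. Let $p$ minimize $P(x)=F(x)+\|x-b\|^2/(2t)$, and put $e=P-P(p)$. Suppose that*
$$
\|p\|\le5,\qquad\|\nabla F(p)\|\le1,\qquad e(b)\le t .
$$
*Then $O(mJ^{5/3}\eta^{-2/3}\log(2/\eta))$ values and gradients suffice to find a point with $e\le\eta t$.*

*Proof.* Put $\theta=\eta t/(100J)$. For $j=0,\dots,J$, let $x_{(j)}=(1-\theta)^{J-j}x$, and let the weights $w_j$ be proportional to $2^{-j}$ with sum one. Define
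$$
\widehat P(x)=\sum_{j=0}^Jw_jP(x_{(j)}),\qquad\widehat e=\widehat P-P(p)\ge0 .
$$
A gradient of $\widehat P$ costs $J+1$ calls. Since $(1-\theta)^J\ge0.92$, the function $\widehat P$ is $1/(2t)$-strongly convex.

*Approximation.* Let $D(x)=F(x)-F(p)-\langle\nabla F(p),x-p\rangle$. This function is convex and nonnegative, and
$$
e(x)=D(x)+\frac{\|x-p\|^2}{2t},\qquad D(0)\le\langle\nabla F(p)-\nabla F(0),p\rangle\le10 .\tag{10}
$$
For $0\le\tau\le J\theta$, it follows that
$$
e((1-\tau)x)\le D(x)+10\tau+\frac{\|x-p\|^2+25\tau^2}t\le2e(x)+\frac{\eta t}2 .
$$
Hence $\min\widehat e\le\widehat e(p)\le\eta t/2$ and $\widehat e(b)\le3t$.

*Curvature.* Suppose $\widehat e(x)\le10t$. For $j<J$, apply Lemma 5.1 to $x_{(j)}=(1-\theta)x_{(j+1)}$ with anchor $0$. Its quantity $\delta=\delta_j$ is unchanged if $F$ is replaced by $D$, so $\delta_j\le e(x_{(j+1)})+10\theta$. Since $w_j=2w_{j+1}$,
$$
\sum_{j<J}w_j\delta_j\le2\widehat e(x)+10\theta\le21t .
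$$
Concavity of the cube root now gives
$$
\sum_{j<J}w_j\|\nabla^2F(x_{(j)})\|\le\frac{m^2}\theta+\frac{4m^2(21t)^{1/3}}{\theta^{4/3}}\lesssim\frac{m^2}t\Big(\frac J\eta\Big)^{4/3}.
$$

It remains to bound the term $j=J$. Since $w_0\ge1/2$, we have $e(x_{(0)})\le20t$, and (10) gives $\|x\|\lesssim1$. By (9) and $w_J\le1/m$, we get $w_J\|\nabla^2F(x)\|\lesssim m^2\lesssim m^2/t$. The quadratic part of $P$ contributes at most $1/t$. Altogether,
$$
\|\nabla^2\widehat P\|\lesssim m^2(J/\eta)^{4/3}/t\qquad\text{on }\{\widehat e\le10t\}.
$$

*Minimization.* Apply Lemma A.1 to $\widehat P$ from $b$, with $E=3t$. Its set $\mathcal S$ lies in $\{\widehat e\le10t\}$. After $O(m(J/\eta)^{2/3}\log(2/\eta))$ iterations, we have a point $x$ with $\widehat e(x)\le\min\widehat e+\eta t/2\le\eta t$. Return the point $x_{(j)}$ with the least value of $P$. ∎

**Proof of Lemma 5.2.** Put
$$
I=\lceil\log_2(32m^3)\rceil,\qquad\eta=\frac1{512I^2},\qquad t_i=8\cdot2^{-i},\qquad b_0=0 .
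$$
For $i=0,\dots,I$, apply Lemma D.1 with $(b,t)=(b_i,t_i)$ and call its output $b_{i+1}$. Denote the corresponding objects by $p_i,e_i,D_i$, and put $g_i=\nabla F(p_i)=(b_i-p_i)/t_i$. We verify the hypotheses by induction, together with the bound $\|g_i\|\le\frac18+\frac i{8I}\le\frac14$.

For $i=0$, comparison with a minimizer of $F$ in the unit ball gives $\|p_0\|\le1$. Hence $\|g_0\|\le1/8$. Also $e_0(0)\le F(0)-\min F\le1$.

After step $i$, (10) gives
$$
\|b_{i+1}-p_i\|\le t_i\sqrt{2\eta}=\frac{t_{i+1}}{8I},\qquad D_i(b_{i+1})\le2\eta t_{i+1}.\tag{11}
$$
Let $i<I$ and $a=(b_{i+1}-p_i)/t_{i+1}$, so that $p_{i+1}-p_i=t_{i+1}(a-g_{i+1})$. Monotonicity of $\nabla F$ gives $\langle g_{i+1}-g_i,g_{i+1}-a\rangle\le0$. Thus $g_{i+1}$ lies in the ball with diameter $[g_i,a]$, and
$$
\|g_{i+1}\|\le\|g_i\|+\|a\|\le\|g_i\|+\frac1{8I}.
$$
It follows that $\|p_{i+1}-p_i\|\le t_{i+1}/2$. Summing over the steps so far gives $\|p_{i+1}\|\le5$.

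The tangent plane at $p_i$ gives $F(x)\ge F(b_{i+1})+\langle g_i,x-b_{i+1}\rangle-D_i(b_{i+1})$ for all $x$. Therefore
$$
e_{i+1}(b_{i+1})\le t_{i+1}\|g_i\|^2/2+D_i(b_{i+1})\le t_{i+1},
$$
which completes the induction.

By (11), $\|b_{I+1}-p_I\|\le1/(64m^3)$. By (9), $\|\nabla^2F\|\le13m^3$ on the ball of radius $6$. Hence $\|\nabla F(b_{I+1})\|\le\frac14+\frac{13}{64}<\frac12$. Since $I\asymp J$, the total cost is $O(mJ^4\log(2J))=O(m\log^5m)$. ∎

**Proof of Theorem 5.3.** Put $\mu=L/m^2$ and $M=H/m^3=C/m^4$. We show that a point satisfying (4) can be found at any $y$ with $O(m\log^6(2m))$ calls. Let
$$
F(x)=f(x)+\frac\mu2\|x-y\|^2+\frac M3\|x-y\|^3 .
$$
The function $\frac13\|\cdot\|^3$ has a $2$-Lipschitz Hessian, and $\langle\|a\|a-\|b\|b,a-b\rangle\ge\frac12\|a-b\|^3$ (Nesterov, 2008). So $\nabla^2F$ is $4H$-Lipschitz. Moreover, a point $z$ with $\sigma=\|\nabla F(z)\|>0$ is within distance
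$$
r=\min\{\sigma/\mu,\sqrt{2\sigma/M}\}
$$
of the minimizer of $F$, where $\sigma/0=\infty$.

Suppose that $y^+=z$ fails (4), that is, $(\mu+M\|z-y\|)\|z-y\|<2\sigma$. Then $\|\nabla f(z)\|\le3\sigma$ and $\|z-y\|\le2r$. Lemma 3.1(ii) and the identity $\sigma/r=\max\{\mu,\sqrt{M\sigma/2}\}$ give
$$
\|\nabla^2F(z)\|\lesssim L+\sqrt{C\sigma}+\mu+Mr\lesssim\frac{m^2\sigma}r,\qquad H\le\frac{2m^3\sigma}{r^2}.\tag{12}
$$
Lemma 5.2 therefore applies with a constant multiple of $m$. It halves $\|\nabla F\|$ in $O(m\log^5(2m))$ calls.

Start at $z=y$ and repeat until (4) holds. At any failing point, (12) and Taylor's bound give
$$
\|\nabla F(y)\|\le\sigma+2r\|\nabla^2F(z)\|+8Hr^2\lesssim m^3\sigma .
$$
After $i$ rounds we have $\sigma\le2^{-i}\|\nabla F(y)\|$, so there are only $O(\log(2m))$ rounds.

By Case II and Lemma 3.2, it suffices to take $O(1+\sqrt{\mu R^2/\varepsilon}+(MR^3/\varepsilon)^{2/7})$ proximal steps. Multiplying by their cost, and using $m\sqrt\mu=\sqrt L$ and $m^{7/2}M=\sqrt{CH}$, gives the stated bound. ∎
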